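# Hierarchies of Exceptions: The Quasi-Polynomial Cost of Cyclic Priorities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dimopoulos and Kakas learn concepts as hierarchies of default rules and exceptions, within a language that also allows cyclic priorities. We determine what it costs to reach that language with hierarchies, for programs that define one predicate directly from Boolean attributes and decide every instance. Every such program with $N$ rules is equivalent to a hierarchy with $N^{O(\log N)}$ rules.

We construct programs that show this to be optimal, up to the constant in the exponent. For each fixed $\varepsilon>0$, a hierarchy over the same attributes may need $N^{\Omega(\log N)}$ rules merely to be right with probability $1/2+\varepsilon$. A weighted vote of conjunctions needs as many terms to be exactly right. We also consider all such programs with at most $N$ rules over a fixed list of $N$ bodies. A background theory that turns them all into single hierarchies needs $N^{\Theta(\log N)}$ predicates in the worst case, however these predicates are defined.

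## 1 Introduction

A rule with exceptions can be written in two ways. One may invent an abnormality predicate and negate it in the body, as in [14]. Or one may write contradictory rules and say which has priority. Dimopoulos and Kakas [3] take the second route, which treats a concept and its negation alike and needs no new predicates. Their algorithm *NMLearn* builds a forest of rules, each an exception to its parent. For *single hierarchies*, where the forest is one chain of increasingly specific rules, they prove minimum depth and identification in the limit, under assumptions on the underlying classical learner and on the examples.

The language of [3] is wider than these hierarchies. Its priority relation need only be irreflexive and antisymmetric, so it may contain cycles. In this paper we ask how far the method can be carried into this wider language. We study programs with one defined predicate that are *two-valued*: on every instance they derive either the concept or its negation. Without cycles, such a program is already equivalent to a hierarchy of the same size. With cycles the cost turns out to be quasi-polynomial:

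- Every two-valued program with $N$ rules is equivalent to a hierarchy with $N^{O(\log N)}$ rules. If its bodies come from a known list of $N$ bodies, then $N^{O(\log N)}$ new background predicates let *NMLearn* identify it (Proposition 5 and Corollary 6).
- Over the original attributes, hierarchies may need $N^{\Omega(\log N)}$ rules, even for a fixed advantage over guessing. Weighted votes need as many terms for an exact representation (Theorem 13).
- Single hierarchies may need $N^{\Omega(\log N)}$ background predicates, even if these are arbitrary functions, provided that they are chosen before the target (Theorem 14).

These bounds are unconditional. They concern the hypotheses themselves, so they hold for every choice of the classical learner.

The basic idea is to let the rules play a knock-out competition. A rule records the cards that one player holds for each round. Any two compatible records determine who wins when those players meet, so the competition can be written as a fixed priority relation. A few records, however, do not reveal the outcome.

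Single hierarchies of minimal clauses are the nested differences of Helmbold, Sloan and Warmuth [7], and totally ordered programs are Rivest's decision lists [11]. Cyclic priorities have been studied in defeasible logic by Antoniou et al. [1]. Their concern is which conclusions can be obtained, and their transformations may introduce new symbols. We know of no earlier bound on the size needed to remove cycles in the language of [3].

The closest earlier result is in machine teaching. Simon [13] uses random tournaments to obtain classes of size $n$ with no-clash teaching dimension 1 and recursive teaching dimension about $\log n$. This is also a gap between pairwise comparisons and a global order. It is a logarithmic gap in the size of a teaching set, which corresponds to the length of a body here. Our examples are explicit, give superpolynomial bounds on the number of rules, and withstand approximation and weighted voting.

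Tournaments and orders are also compared by Gilboa et al. [5], who place the detection of a tournament winner between $\mathrm{P}^{\mathrm{NP}}$ and $\mathrm{S}_2^{\mathrm{P}}$. There the comparison of two candidates may depend on the instance. A priority relation is fixed in advance, and both our upper and lower bounds turn on this fact.

Several of our tools are borrowed. The upper bound uses the halving argument familiar from tournaments [4] and from Yannakakis [15], unfolded into a list as in Blum [2]. We pass from length to size by random projections [12], in the spirit of Krause and Pudlák [9]. The proof of Theorem 14 applies the lifting method of Göös, Kamath, Pitassi and Watson [6] to our construction, using spread sets as in [10].

Section 2 fixes the semantics. Section 3 describes the two constructions, and Section 4 proves the lower bounds. Section 5 discusses their assumptions.

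## 2 Priorities in Non-monotonic Logic Programs

An *instance* is a truth assignment to finitely many background predicates, called *attributes*. There is one target predicate $c$, and we omit its argument. Logarithms are to base 2.

**Definition 1.** *(Program)* A rule has the form $c\leftarrow\beta$ (positive) or $\neg c\leftarrow\beta$ (negative), where the body $\beta$ is a conjunction of attributes and negated attributes. The rule *fires* on the instances that satisfy $\beta$. A *program* is a finite set of rules with an irreflexive and antisymmetric relation $<$. If $r'<r$ we say that $r$ is *higher* than $r'$.

We use the sceptical admissibility semantics of [3], with the background facts held fixed. On a given instance only the firing rules matter, and the semantics reads as follows. A rule $r$ attacks a rule $r'$ of the opposite sign unless $r<r'$. One set attacks another if some member of the first attacks some member of the second. A set is admissible if its rules have one sign and it attacks every set that attacks it. The consequences are the literals derived by every maximal admissible set.

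Call a firing rule a *winner* if it is higher than every firing rule of the opposite sign.

**Proposition 2.** *The literal $c$ is a consequence iff there is a positive winner. The literal $\neg c$ is a consequence iff there is a negative winner.*

*Proof.* Let $A^+$ and $A^-$ be the sets of firing rules of each sign. Of two opposite rules, at least one attacks the other. Hence a nonempty $S\subseteq A^-$ is admissible iff it attacks each member of $A^+$, that is, iff no member of $A^+$ is higher than all of $S$. If this holds for $S$, it holds for $A^-$. The same is true with the signs exchanged. So the only possible nonempty maximal admissible sets are $A^+$ and $A^-$.

If $r$ is a positive winner, then $A^-$ is empty or inadmissible. Also $A^+$ is admissible, since no member of $A^-$ is higher than $r$. Thus $c$ is a consequence. Conversely, if $c$ is a consequence, then $A^+$ is nonempty and $A^-$ is empty or inadmissible. Either case gives a positive winner. The argument for $\neg c$ is symmetric. □

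A program *decides* an instance if there is a winner, and it is *two-valued* if it decides every instance. Its *concept* is the set of instances on which $c$ is a consequence.

**Definition 3.** *(Hypothesis languages)*

- A *hierarchy* is a program whose rules form a rooted forest. Either each rule is higher than just its parent, or each rule is higher than just its proper ancestors.
- A *single hierarchy* is a totally ordered program $H_1<\dots<H_d$ in which $H_i$ is positive exactly for odd $i$, and the body of $H_{i+1}$ implies that of $H_i$.
- A *decision list* is a totally ordered program whose lowest rule has the empty body. We write it from the highest rule down, so the first firing rule gives its value.
- A *weighted vote* is a real linear combination of bodies, called its *terms*. Its concept is the set of instances on which it is positive.

Every output of *NMLearn* is a hierarchy, also when several rules are learned at one level. An enumerated exception counts as a rule whose body describes a single instance. Every decision list is a hierarchy, and it becomes a weighted vote under weights $\pm2^j$.

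**Proposition 4.**

1. *An acyclic program with $S$ rules agrees, on the instances that it decides, with a decision list of at most $S+1$ rules.*
2. *The concept of a hierarchy with $S$ rules is the concept of a decision list with at most $(S+1)^2$ rules.*
3. *The concept of a single hierarchy is the concept of a decision list whose bodies have at most one literal. Conversely, such a list has the concept of a single hierarchy whose bodies are conjunctions of the complements of its literals.*

*Proof.* (1) Extend $<$ to a total order and add a lowest rule with the empty body. The highest firing rule cannot have the sign opposite to a winner.

(2) Form a list in three parts.

- For every two distinct negative rules that are not both lower than some positive rule, take a negative rule whose body is the conjunction of their bodies.
- Go through the negative rules $r'$ by decreasing depth. For each, take $c\leftarrow\beta_r\wedge\beta_{r'}$ for all positive $r>r'$, and then $\neg c\leftarrow\beta_{r'}$.
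- Take all the positive rules, and then $\neg c\leftarrow\mathit{true}$.

If a rule of the first part fires, there is no positive winner. Otherwise the firing negative rules lie on one branch. Under parent links alone there is at most one of them. In both cases, if $r'$ is the deepest, a firing positive rule is a winner iff it is higher than $r'$. The second part tests this. The third part handles the case in which no negative rule fires. The list has at most $\binom S2+S+1$ rules.

(3) For $i=1,\dots,d$, list the complements of the literals in the body of $H_i$, with the sign of $H_{i-1}$, where $H_0$ counts as negative. End with the empty body and the sign of $H_d$.

Conversely, cut the list at its first empty body and divide it into blocks $B_0,\dots,B_d$ of alternating sign, with $B_0$ negative and possibly empty. Let the body of $H_i$ say that all literals in $B_0,\dots,B_{i-1}$ are false. An instance whose first firing rule is in $B_j$ fires exactly $H_1,\dots,H_j$. □

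## 3 Description of the Constructions

A program can have a cycle and still decide an instance, because the rules of the cycle need not fire together.

*Example 1.* Two players each show a card, 0 or 1. The attribute $\mathit{left}_a$ says that the left player shows $a$, and likewise for $\mathit{right}_b$. Consider the rules

$$L_a:\ c\leftarrow \mathit{left}_a,\qquad R_b:\ \neg c\leftarrow \mathit{right}_b$$

with priorities $L_0>R_0>L_1>R_1>L_0$. When each player shows one card, the program derives $c$ if the cards match and $\neg c$ otherwise. No total order on these four rules does this, since its highest rule would settle the game from one card. □

Joining two bodies removes this cycle. Our first construction shows that joining logarithmically many is always enough.

**Proposition 5.** *A program with $N$ rules agrees, on the instances that it decides, with a decision list in which each body is a conjunction of at most $2\log N$ of the original bodies. The list has at most $(N+1)^{2\log N}$ rules.*

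*Proof.* For sets $U$ of positive rules and $V$ of negative rules, we build a list $L(U,V)$ that is correct whenever $U\cup V$ contains a winner. If $U$ is empty, take $\neg c\leftarrow\mathit{true}$. Otherwise, if $V$ is empty, take $c\leftarrow\mathit{true}$.

Suppose that both are nonempty. By antisymmetry and averaging over $U\times V$, either some $r\in U$ is lower than at most half of $V$, or some $r'\in V$ is lower than at most half of $U$. The cases are symmetric, so assume the first and put $V'=\{r'\in V:r<r'\}$.

Let $L(U,V)$ consist of $L(U,V')$, with the body of $r$ added to every rule, followed by $L(U\setminus\{r\},V)$. If $r$ fires, any winner in $V$ lies in $V'$, and the first part gives the right answer. If $r$ does not fire, the first part is silent and the second is correct.

Each added body at least halves one of the two sets, and the recursion stops when a set is empty. Starting from sizes $p,q\ge1$, at most $\lfloor\log p\rfloor+\lfloor\log q\rfloor+1\le2\log N$ bodies are therefore joined. Deleting rules that repeat an earlier body gives the size bound. □

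**Corollary 6.** *Fix a list of $N$ bodies. There are $N^{O(\log N)}$ background predicates over which every two-valued program with at most $N$ rules, and with bodies from the list, has the concept of a single hierarchy. With minimal clauses over these predicates, NMLearn identifies each such concept in the limit.*

*Proof.* For each nonempty set $A$ of at most $2\log N$ bodies, let $q_A$ say that some body in $A$ fails. Propositions 5 and 4(3) give a single hierarchy $T_1,\dots,T_d$ whose bodies are conjunctions of the $q_A$.

The rest is the argument of [3, 7]. The minimal clause for a set of examples uses all the $q_A$ that are true on them. By induction, the $i$-th body found by *NMLearn* implies the body of $T_i$, so no exceptions remain after $d$ levels. A repeated nonempty set of exceptions would recur forever, so enumeration is never needed. The output is thus consistent with the examples. It depends only on the set of instances seen, and there are finitely many instances. □

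Our second construction plays the game of Example 1 at every node of a tree. Let $Q=2^{s+1}$ with $s\ge0$. A *card* is a pair $a=(a',a_0)\in\mathbb F_2^s\times\mathbb F_2$. Put

$$g(a,b)=(-1)^{a'\cdot b'+a_0+b_0}.$$

The $Q\times Q$ matrix $g$ is the tensor product of a Hadamard matrix with $\left(\begin{smallmatrix}1&-1\\-1&1\end{smallmatrix}\right)$. Its rows and columns sum to zero, and its spectral norm is $\sqrt{2Q}$.

**Definition 7.** *(Brackets and records)* A *bracket* $z$ of depth $k$ is the complete binary tree of depth $k$, with a card at every node other than the root and a sign at every leaf. A node of depth $i-1$, where $1\le i\le k$, is a *match of level $i$*. If its left and right children have cards $a$ and $b$, the left child *advances* when $g(a,b)=1$, and the right child otherwise. Following advancing children from the root leads to one leaf. The sign of that leaf is the *value* $f(z)\in\{+1,-1\}$.

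A *record* specifies a leaf, the $k$ cards on the path to it, and its sign. The number of possible records is

$$n=2(2Q)^k.$$

A bracket has one record for each leaf. We write $u(z)\in\{0,1\}^n$ for the indicator vector of these records.

Two records *conflict* if they give different cards to one node or different signs to one leaf. Two distinct records that do not conflict have different leaves, and their paths separate at a match. Together they specify both cards of that match. The record whose side advances *beats* the other.

**Definition 8.** *(Knock-out program)* Assign one or more bodies to each record. The knock-out program has three kinds of rules:

- a *record rule* for each record and each of its bodies, with the sign of the record;
- a *guard* $c\leftarrow\beta\wedge\beta'$ for every two bodies $\beta,\beta'$ assigned to conflicting records;
- the *default* $\neg c\leftarrow\mathit{true}$.

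Guards are higher than all rules of the other two kinds. Record rules are higher than the default. One record rule is higher than another if its record beats the other's.

**Proposition 9.** *A knock-out program is two-valued. If the records of its firing rules are exactly those of a bracket $z$, its value is $f(z)$.*

*Proof.* A firing guard is a winner. If no record rule fires, the default is a winner. Otherwise the records of the firing rules form a nonempty set without conflicts.

Descend from the root. If these records occupy just one child, enter it. If they occupy both, they determine both cards, and we enter the child that advances. The record at the leaf reached beats all the other records, so a firing rule for it is a winner. For the records of a bracket, this descent is the one that defines $f$. □

## 4 Properties of the Knock-out Programs

We first show that a few records reveal little about the value. The first statement is exact and will be used against weighted votes and arbitrary background predicates. The second concerns approximation.

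**Proposition 10.** *There are distributions $D_+$ and $D_-$ on brackets of depth $k$, with values $+1$ and $-1$ respectively, under which any $k$ or fewer coordinates of $u(z)$ have the same joint distribution.*

*Proof.* At depth 0, let $D_\sigma$ be the leaf with sign $\sigma$. At depth $k$, choose the two cards of the top match uniformly and independently. Then draw the subtree of the advancing child from $D_\sigma$ and, independently, the other subtree from $D_{-\sigma}$. The value is $\sigma$.

We show by induction that the records of any set of at most $k$ leaves have a joint distribution that does not depend on $\sigma$. This is trivial for $k=0$.

If the set meets both subtrees, it has at most $k-1$ leaves in each. Condition on the two top cards. The subtrees are then independent, and the induction hypothesis applies to each.

If the set lies in one subtree, its records involve only one of the top cards. The rows and columns of $g$ sum to zero, so given this card the subtree advances with probability $1/2$. It is therefore drawn from $(D_++D_-)/2$, whatever $\sigma$ is.

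Finally, each coordinate of $u(z)$ is determined by the record of one leaf. □

**Proposition 11.** *Let $Q$ be a power of 8 and let $z$ be a uniformly random bracket of depth $k$. Let $L$ be a decision list on the coordinates of $u(z)$, with values $\pm1$ and at most $w$ literals in each body. Then for every integer $1\le d\le k$,*

$$\mathbb E[Lf]\le 2^{-d/2}+d\left(3Q^{-1/3}+\frac{2w}{k}\right).$$

*Proof.* **One match.** Let $\Lambda(a,b)$ be a decision list on two cards in which every test depends on at most one card. We claim that for uniform independent cards

$$|\mathbb E[\Lambda(a,b)g(a,b)]|\le3Q^{-1/3}.\tag{1}$$

Count constant tests as tests on $a$. Let $\rho(a)$ be the position of the first test on $a$ that holds. Define $\tau(b)$ likewise, with $\tau(b)=\infty$ if there is none. Then $\Lambda$ equals a function of $a$ where $\rho(a)<\tau(b)$, and a function of $b$ elsewhere.

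Sort the rows $a$ by $\rho$ and cut them into $h=Q^{1/3}$ equal groups. For each column $b$, at most one group has rows on both sides of $\tau(b)$. These entries make up at most a fraction $1/h$ of the matrix.

The other entries of a group form two rectangles, with disjoint column sets $B_1$ and $B_2$. On each rectangle $\Lambda$ depends on one card. By the spectral norm, their contribution to $\sum\Lambda g$ has absolute value at most

$$\sqrt{2Q}\,\sqrt{Q/h}\,\bigl(\sqrt{|B_1|}+\sqrt{|B_2|}\bigr)\le 2Q^{3/2}/\sqrt h.$$

Summing over the groups and dividing by $Q^2$ gives the total bound $1/h+2\sqrt{h/Q}=3/h$. This proves (1).

**Choosing levels.** A body of $L$ concerns at most $w$ leaves. Say that it *splits* at level $i$ if two of these leaves lie under different children of one match of level $i$. Each body splits at no more than $w$ levels.

Let $e_i$ be the probability that the first satisfied body splits at level $i$. Then $\sum_i e_i\le w$, so there is a set $I$ of $d$ levels with $\sum_{i\in I}e_i\le dw/k$.

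Let $L_i$ be $L$ with all rules that split at level $i$ deleted. Then $\Pr[L\ne L_i]\le e_i$. Moreover, if everything except the two cards of a match of level $i$ is fixed, then (1) applies to $L_i$.

**Replacing matches by coins.** For a set $J$ of levels, walk down from the root, tossing a fair coin at the levels in $J$ and following the advancing child at the others. Let $F_J(z)$ be the expected sign of the leaf reached. Thus $F_\emptyset=f$.

Given the cards, $F_I$ is the average of $2^d$ independent uniform signs. Hence $\mathbb E[F_I^2]=2^{-d}$ and $\mathbb E[LF_I]\le2^{-d/2}$.

For $i\notin J$ we have

$$F_J-F_{J\cup\{i\}}=\sum_v \omega_v\,\theta_v\,g(a_v,b_v).$$

Here $v$ ranges over the matches of level $i$, the cards of $v$'s children are $a_v,b_v$, and $\omega_v$ is the probability that the walk reaches $v$. The number $\theta_v\in[-1,1]$ is half the difference between the expected signs reached from the left and right children.

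We have $\sum_v\omega_v=1$, and neither $\omega_v$ nor $\theta_v$ depends on $a_v,b_v$. So (1) gives

$$\mathbb E\bigl[L_i\,(F_J-F_{J\cup\{i\}})\bigr]\le3Q^{-1/3}.$$

Since $|F_J-F_{J\cup\{i\}}|\le1$, replacing $L_i$ by $L$ adds at most $2e_i$. Adding the levels of $I$ to $J$ one at a time and summing proves the proposition. □

To pass from the length of bodies to their number, put $M=2n^2$ and take attributes $x_{t,j,i}$, where $t$ is a record and $j,i\in[M]$. Let $P_{k,Q}$ be the knock-out program in which record $t$ has the $M$ bodies

$$x_{t,j,1}\wedge\dots\wedge x_{t,j,M}\qquad(j\in[M]).$$

Its number $N$ of rules satisfies $2n^3\le N\le4n^6$.

A *random projection* $\pi$ is chosen as follows, independently for each record $t$. In each body of $t$ choose one attribute uniformly and independently, called its *hole*. Set the holes to 0 and the other attributes to 1. Then choose one of the $M$ holes uniformly and replace its 0 by the variable $u_t$.

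Under $\pi$, a rule of record $t$ fires iff $u_t=1$. By Proposition 9, $P_{k,Q}$ has value $f(z)$ on the instance $\pi(u(z))$.

**Proposition 12.** *Let $C$ be a conjunction of attributes and negated attributes. Except with probability at most $n^{-(w+1)}$, the projection of $C$ is false or has at most $w$ literals.*

*Proof.* Assume that $C$ is satisfiable, and let $C_t$ be its part on record $t$. This part projects to a constant, to $u_t$, or to $\neg u_t$.

It projects to $u_t$ only if, with all holes at 0, exactly one of its literals is violated and that literal is at the chosen hole. Given the holes, this has probability at most $1/M$.

It projects to $\neg u_t$ only if it has a negative literal. Fix one such literal in advance. That literal must be at a hole, which has probability $1/M$.

By independence, more than $w$ parts are nonconstant with probability at most $\binom n{w+1}(2/M)^{w+1}\le n^{-(w+1)}$. □

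**Theorem 13.** *For every $\varepsilon\in(0,1/2)$ there is $\delta>0$ such that the following holds for infinitely many $N$. There are a two-valued program $P$ with $N$ rules, each with at most $N$ attributes, and a distribution on instances, such that over the attributes of $P$:*

1. *every hierarchy whose concept agrees with that of $P$ with probability at least $1/2+\varepsilon$ has at least $N^{\delta\log N}$ rules;*
2. *every acyclic program that derives the same literal as $P$ with probability at least $1/2+\varepsilon$ has at least $N^{\delta\log N}$ rules;*
3. *every weighted vote with the same concept as $P$ has at least $N^{\delta\log N}$ terms.*

*Proof.* Put $d=\lceil2\log(4/\varepsilon)\rceil$, and fix a power $Q$ of 8 with $3dQ^{-1/3}\le\varepsilon/4$. For $k\ge d$ let $P=P_{k,Q}$ and $w=\lfloor\varepsilon k/(4d)\rfloor$. The random instance is $\pi(u(z))$, where $\pi$ is a random projection and $z$ is an independent uniform bracket.

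Take a decision list with $S$ rules. By Proposition 12, except with probability $Sn^{-(w+1)}$, it projects to a list whose bodies have at most $w$ literals. By Proposition 11, such a list has correlation at most $\varepsilon/4+\varepsilon/4+\varepsilon/2=\varepsilon$ with $f$. The original list therefore agrees with $P$ with probability at most

$$\frac12+\frac\varepsilon2+Sn^{-(w+1)}.$$

Agreement $1/2+\varepsilon$ forces $S\ge(\varepsilon/2)n^{w+1}$. With $\varepsilon$ fixed, each of $\log N$, $\log n$ and $w+1$ is $\Theta(k)$. Hence $S\ge N^{\Omega(\log N)}$. Parts 1 and 2 follow from Proposition 4(2) and 4(1), respectively.

For part 3, suppose that a vote with fewer than $n^{k+1}$ terms has the concept of $P$. By Proposition 12, some projection turns it into a polynomial in $u$ of degree at most $k$. Its expectation is positive under $D_+$ and nonpositive under $D_-$. This contradicts Proposition 10. □

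Theorem 13 keeps the background fixed. Corollary 6 instead enlarges the background, and one might hope for a more economical choice of predicates. The next theorem rules this out.

We use Janson's inequality [8, Theorem 2.14] in the following form. Let $R$ be a random subset of a finite set, with elements included independently, and let $A_1,A_2,\dots$ be finitely many nonempty subsets. Put $\mu=\sum_i\Pr[A_i\subseteq R]$. Let $\Delta$ be the sum of $\Pr[A_i\cup A_j\subseteq R]$ over the ordered pairs with $A_i\cap A_j\neq\emptyset$, including $i=j$. Then

$$\Pr[\text{no }A_i\text{ is contained in }R]\le\exp\bigl(-\mu^2/(2\Delta)\bigr).$$

**Theorem 14.** *There is $\delta>0$ such that, for infinitely many $N$, some list of $N$ bodies, each with at most two attributes, has the following property. Let $\mathcal B$ be any set of Boolean functions of the instance. Suppose that every two-valued program with at most $N$ rules, and with bodies from the list, has the concept of a single hierarchy over the predicates $\mathcal B$. Then $|\mathcal B|\ge N^{\delta\log N}$.*

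*Proof.* Take $Q=2$ and $k$ large, so that $n=2\cdot4^k$. Put $\kappa=n^3$ and $m=\kappa^2$. The attributes are $y_{t,j}$, where $t$ is a record and $j\in[m]$. The list consists of all conjunctions of at most two attributes, so $n^7\le N\le n^{14}$.

For $p\in[m]^n$, let $P_p$ be the knock-out program in which record $t$ has the single body $y_{t,p_t}$. It has at most $n^2$ rules. Write $y[p]=(y_{t,p_t})_t$. If $y[p]=u(z)$, then $P_p$ has value $f(z)$ on $y$.

By Proposition 4(3), each $P_p$ is equivalent to a decision list $L_p$ whose bodies come from one set of at most $K=2|\mathcal B|+1$ functions. We may assume that no list repeats a body, so each has at most $K$ rules. It suffices to prove $K>n^{k+1}$. Suppose instead that $K\le n^{k+1}$.

**Dividing the targets.** Call a nonempty set $Z\subseteq[m]^n$ a *piece* with *core* $I$ if:

- $|I|\le k$, and all members of $Z$ agree on $I$;
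- for every nonempty $J$ disjoint from $I$, any prescribed values on $J$ are taken by at most a fraction $\kappa^{-|J|}$ of $Z$.

Every $X\subseteq[m]^n$ of density greater than $\kappa^{-(k+1)}$ contains a piece. To see this, choose a largest $I$ on which some assignment is shared by at least a fraction $\kappa^{-|I|}$ of $X$. Let $Z$ consist of the members with that assignment. Maximality gives the second condition. Also $m^{n-|I|}\ge|Z|\ge\kappa^{-|I|}|X|$, so the density of $X$ is at most $\kappa^{-|I|}$. This gives $|I|\le k$.

By repeated removal, every subset of $[m]^n$ is a disjoint union of pieces and a remainder of density at most $\kappa^{-(k+1)}$.

Put $E_0=\emptyset$. For $j=1,\dots,K$, take the targets $p\notin E_{j-1}$ whose list has a $j$-th rule, and group them according to that rule. There are at most $2K$ groups. Divide each group as above, and add the remainders to $E_{j-1}$ to obtain $E_j$.

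The density of $E_K$ is at most $2K^2\kappa^{-(k+1)}<1$. In all there are at most $Km^n$ pieces.

**Almost every instance is rich.** Call an instance $y$ *rich* if, for every one of these pieces $Z$ and every $u\in\{0,1\}^n$, some $p\in Z$ has $y[p]$ equal to $u$ outside the core of $Z$.

Fix $Z$, its core $I$, and $u$, and let $y$ be uniform. Apply Janson's inequality to

$$R=\{(t,j):y_{t,j}=u_t\},\qquad A_p=\{(t,p_t):t\notin I\}\quad(p\in Z).$$

Two independent uniform members of $Z$ agree on a set $J$ outside $I$ with probability at most $\kappa^{-|J|}$. Hence

$$\frac{\Delta}{\mu^2}\le\sum_{J\ne\emptyset}2^{|J|}\kappa^{-|J|}\le(1+2/\kappa)^n-1\le\frac{4n}{\kappa}.$$

The probability that no suitable $p$ exists is thus at most $e^{-n^2/8}$. So the fraction of instances that are not rich is at most

$$Km^n2^ne^{-n^2/8}\le n^{k+1+6n}\,2^n e^{-n^2/8}<2^{-n}$$

for large $k$.

**No rule can fire first.** Let $W$ be the set of vectors $u(z)$ with $z$ in the support of $D_+$ or $D_-$. We prove the following by induction on $j$:

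> If $p\notin E_j$, $y$ is rich and $y[p]\in W$, then none of the first $j$ rules of $L_p$ fires on $y$.

The case $j=0$ is empty. Suppose that the claim holds for $j-1$ and fails at $j$ for $p$ and $y$. Then the $j$-th rule of $L_p$ is the first to fire. The target $p$ lies in a piece $Z$ formed at stage $j$, with some core $I$.

By Proposition 10, there is $u'\in W$ that agrees with $y[p]$ on $I$ and comes from a bracket of the opposite value. Since $y$ is rich and the members of $Z$ agree on $I$, some $p'\in Z$ has $y[p']=u'$.

Now $p'\notin E_{j-1}$, so by induction the first $j-1$ rules of $L_{p'}$ do not fire on $y$. Its $j$-th rule is the same as that of $L_p$. Hence the two lists give the same value on $y$, although $P_p$ and $P_{p'}$ give opposite values. This contradiction proves the claim.

Finally, choose $p\notin E_K$ and $u\in W$. A fraction $2^{-n}$ of the instances satisfy $y[p]=u$, so one of them is rich. No rule of $L_p$ fires on it. This is impossible, since the last body of $L_p$ is empty. □

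## 5 Further Discussion

Theorem 13 allows any hierarchy but no new predicates. Theorem 14 allows any predicates but only single hierarchies. The two freedoms cannot be granted together in a lower bound.

*Example 2.* For each negative rule $r'$ of a program, introduce a predicate $\mathit{fails}_{r'}$ that says its body is false. Add to each positive rule $r$ the conditions $\mathit{fails}_{r'}$ for all negative $r'$ that are not lower than $r$. By Proposition 2, these at most $N$ positive rules define the concept without any priorities. □

This is the use of abnormality predicates. Theorem 13 measures what hierarchies lose by doing without them. The representation in Example 2 is a general disjunction of conjunctions, to which the convergence theorem of [3] does not apply. Theorem 14 measures the cost of returning to the class where it does apply.

In Theorem 13(2), an undecided instance counts as an error, and this too is necessary. Keep only the links that put a positive rule above a negative one. The result is acyclic and has the same concept, although it may no longer derive the negation and need not be a hierarchy. Cycles therefore help precisely when the concept and its negation are to be defined together. Part 1 needs no such convention, since it asks only which instances are covered.

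Two attributes per body in Theorem 14 is the least possible for bodies without negation. Suppose that every body of a two-valued program has at most one attribute, unnegated. When all attributes are true, all rules fire, so the winner is higher than every opposite rule. Put it first. If its body is empty, stop; otherwise set its attribute to false and repeat. This gives an equivalent decision list, and hence a single hierarchy over the complements of the attributes. Thus the passage from one attribute to two raises the required background from linear to quasi-polynomial size.

## 6 Conclusions and Further Work

We have determined, up to the constant in the exponent, the cost of extending hierarchical learning to two-valued programs with one defined predicate and arbitrary priorities. It is $N^{\Theta(\log N)}$, whether we count the rules of a hierarchy over the given attributes or the background predicates of a single hierarchy. The first bound persists for approximation with any fixed advantage, and for exact weighted voting.

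Our bounds do not exclude a polynomial-time learner with a different hypothesis language, for example one that outputs cyclic priorities. Whether such a learner exists when the candidate bodies are known remains open. We have also not determined the best constants in the exponents, or whether weighted votes can approximate the knock-out programs with polynomially many terms.
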